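# Distributed Online Convex Optimization with Strict Long-Term Constraints: Dimension-Free Minimax Regret with a Linear Minimization Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Yang ask for a regret lower bound when long-term constraints (LTC) must hold exactly. We determine the minimax regret, up to absolute constants, for agents that may each call a linear minimization oracle once per round. Losses and constraint are convex, Lipschitz and possibly nonsmooth. Dimension and message size are unrestricted, and a strictly feasible point with relative margin $1/\kappa\le1/9$ is known. Suppose that the average decision must be feasible at $M$ equally spaced checkpoints. Then the regret, normalized by the number of agents and capped at $T$, has order $\sqrt{T(\tau+\min\{M,\kappa,\sqrt T\})}$, where $\tau$ is the worst-case network delay. If the agents also observe values and subgradients of the constraint, $\kappa$ is replaced by $\kappa^{2/3}$. If the sum of the constraint values must be nonpositive instead, the minimum is replaced by $\sqrt T$ without this feedback and by $\min\{\kappa^2,\sqrt T\}$ with it. The lower bounds hold for randomized algorithms, and deterministic algorithms attain them.

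**Keywords:** distributed online optimization; long-term constraints; linear minimization oracle; lower bounds

## 1. Introduction

In online convex optimization, a learner chooses decisions over $T$ rounds and competes with the best fixed point of a convex set $\mathcal X=\{\mathbf x: g(\mathbf x)\le0\}$. Projected gradient descent has regret $\mathcal O(\sqrt T)$ [2], but projections can be expensive. Zhang and Yang [1] contrast two ways of avoiding them.

The first uses a linear minimization oracle (LMO) and gives regret $\mathcal O(T^{3/4})$ [3,4]. When every decision must be feasible and the dimension is unrestricted, this rate was recently proved optimal by Weibel et al. [5], Aggarwal [6] and, for deterministic learners, Sinha [7]. With $N\le T$ sequential calls per round, the optimal rate is $T^{3/4}N^{-1/4}$ [5,6].

The second uses values and subgradients of $g$ and imposes only long-term constraints (LTC). With no cumulative violation, regret $\mathcal O(T^{3/4})$ was obtained in [8] and $\mathcal O(T^{2/3})$ in [9]. Ref. [1] gives both rates for distributed online optimization (DOO). For one learner and fixed conditioning, $\mathcal O(\sqrt T)$ is known [10,11].

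Ref. [1] leaves open the lower bound under strictly satisfied LTC. It also describes LTC in two ways: the average decision lies in $\mathcal X$, or the values of $g$ have a nonpositive sum. Its motivating example is an energy budget, and budgets are often inspected repeatedly. We therefore ask how the optimal regret depends on the form of the LTC, the number of inspections and the available oracles.

Our contributions, under Assumptions 1–3 and with unrestricted dimension, are as follows.

(1) We prove lower bounds for both forms of LTC, for randomized agents with an LMO, with or without the constraint feedback of [1]. Unlike the bounds in [5–7], they allow infeasible decisions and quantify the effect of conditioning. They also do not weaken when $N$ agents query in parallel. Our hard losses are nonsmooth, as in [6], whereas those of [5,7] are linear.

(2) We give matching algorithms. In particular, one LMO call per round yields $\mathcal O(\sqrt T)$ regret with *every* running average exactly feasible, for a fixed network and fixed conditioning. With the same oracle, the summed form forces $\Omega(T^{3/4})$ even if it is checked only once. For offline nonsmooth problems, the corresponding $T^{-1/2}$ error with an LMO was known [12,13].

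Section 2 gives the model, Section 3 the results and proofs, Section 4 some resulting rates, and Section 5 the conclusions.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $[u]_+=\max\{u,0\}$, and $\mathcal P_{\mathcal K}$ is the projection onto $\mathcal K$. The gauge of $\mathcal X$ is $\rho(\mathbf x)=\inf\{\lambda>0:\mathbf x\in\lambda\mathcal X\}$.

## 2. Problem Formulation

### 2.1. Graph Theory

There are $N$ agents. At the end of round $t$ they send messages of arbitrary size along a digraph $\mathcal G_t$.

**Assumption 1.** *The union of any $B$ consecutive graphs is strongly connected.*

Put $\tau=\max\{1,(N-1)B\}$. A relayed message reaches a new agent at least every $B$ rounds. Hence information from round $t$ can be known to everyone before round $t+\tau$.

### 2.2. DOO with LTC

**Assumption 2.** *The losses $f_{i,t}$ and the constraint $g$ are convex and $G$-Lipschitz on $\mathbf R^d$, and $\mathcal X\subseteq\mathcal B=\{\|\mathbf x\|\le R\}$.*

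**Assumption 3.** *$g(\mathbf 0)\le-GR/\kappa$, where $\kappa\ge9$.*

Unlike [1], we do not assume differentiability, and we give the agents a strictly feasible point.

In round $t$, agent $i$ chooses one vector $\boldsymbol\theta$ and receives $\mathrm{LMO}(\boldsymbol\theta)\in\arg\min_{\mathbf y\in\mathcal X}\langle\boldsymbol\theta,\mathbf y\rangle$. It then submits $\mathbf x_i(t)\in\mathcal B$ and receives $f_{i,t}$. This is **model L**. In **model LG** it also receives $g(\mathbf x_i(t))$ and a subgradient there, so this model contains the algorithms of [1]. The oracles are fixed maps common to all agents, and all numerical parameters are known.

The regret of agent $i$ is

$$\mathrm{Reg}(i,T)=\sum_{t=1}^T\sum_{j=1}^Nf_{j,t}(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^Nf_{j,t}(\mathbf x).$$

For $1\le M\le T$, the *averaged* and *summed* forms of LTC are

$$\frac1{Nt}\sum_{t'\le t}\sum_{i=1}^N\mathbf x_i(t')\in\mathcal X\quad\text{for }t=\lfloor jT/M\rfloor,\ j=1,\dots,M,\tag{A}$$

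$$\sum_{t=1}^T\sum_{i=1}^Ng(\mathbf x_i(t))\le0.\tag{S}$$

A randomized algorithm is *admissible* if it meets the chosen requirement with probability at least $1/2$ on every instance. Let $\mathrm{Reg}^\star$ be the infimum of the worst-case expected regret over admissible algorithms. The worst case ranges over dimensions, agents and instances. An instance consists of graphs, a constraint, oracles and losses, all fixed in advance.

**Lemma 1.** *Let $G=R=1$. Then $g\le1$ on $\mathcal B$, $\rho(\mathbf x)\le\kappa\|\mathbf x\|$, and $\rho(\mathbf x)\le1+\kappa[g(\mathbf x)]_+$.*

**Proof.** The first two claims follow from $g(\mathbf x)\le\|\mathbf x\|-1/\kappa$. For $v=[g(\mathbf x)]_+$, convexity gives $g(\mathbf x/(1+\kappa v))\le(v+\kappa vg(\mathbf 0))/(1+\kappa v)\le0$. □

## 3. Main Results

**Theorem 1.** *Under Assumptions 1–3, with absolute implied constants,*

$$\mathrm{Reg}^\star=\Theta\Big(NGR\,\min\big\{T,\sqrt{T(\tau+\mu)}\big\}\Big),$$

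*where $\mu$ is given by the following table.*

| | Model L | Model LG |
|---|---|---|
| Averaged LTC (A) | $\min\{M,\kappa,\sqrt T\}$ | $\min\{M,\kappa^{2/3},\sqrt T\}$ |
| Summed LTC (S) | $\sqrt T$ | $\min\{\kappa^2,\sqrt T\}$ |

Section 3.1 proves the lower bounds and Section 3.2 the upper bounds.

### 3.1. Regret Lower Bounds with No Constraint Violation

One construction covers all four cases. It borrows phases with a common comparator from [6], and a chain revealed one link at a time from [5,7]. Small offsets against parallel queries come from [14], and random rotations from [5,15]. The new task is to resist both oracles while keeping a large ball inside $\mathcal X$, and to charge the agents for the slack that they save for later checkpoints.

By scaling, take $G=1$ and $R=3$. Fix an integer $1\le m\le\min\{M,\sqrt T\}$, where we set $M=T$ for (S). The checkpoints $t_k=\lfloor\lfloor kM/m\rfloor T/M\rfloor$ divide the horizon into phases $I_k=(t_{k-1},t_k]$, $k=1,\dots,m$. Each has length at most $b=\lceil2T/m\rceil$.

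Put $n=2b+1$ and $c=n^{-1/2}$, so that $m\le n\le7T/m$. The four cases differ only in these parameters:

- $w=m$ for (A), and $w=1$ for (S);
- $s=1$ and $\mathcal J=\{n\}$ in model L;
- $s=\sqrt m$ and $\mathcal J=\{1,\dots,n\}$ in model LG.

We first work in $\mathbf R^D$ with $D=1+m+2mn$. The coordinates of $\mathbf a$ are ordered as

$$a_0;\quad p_1,(e_{1,1},q_{1,1}),\dots,(e_{1,n},q_{1,n});\quad\dots;\quad p_m,(e_{m,1},q_{m,1}),\dots,(e_{m,n},q_{m,n}).$$

Set $K=1+ns/c$ and define the tolerances

$$\zeta=\frac c{100m},\quad\epsilon=\frac\zeta{9ws(n+1)},\quad\alpha=\frac\epsilon{5ws\sqrt D},\quad\delta=\frac\epsilon{K\sqrt D},\quad\beta=\frac\delta{4wsK}.$$

They satisfy $\beta<\alpha/3$, $4ws\alpha<\epsilon$ and $3wsK\beta<\delta\le\zeta$.

Let $\mathbf e_{\le(k,j)}$ collect all $e$-coordinates up to $(k,j)$, including those of earlier phases. Define

$$r_{k,j}=p_k-c\sum_{i\le j}e_{k,i},\qquad A_{k,j}=a_0+w(r_{k,j-1}-sq_{k,j}),\qquad C_{k,j}=a_0+w\big(r_{k,j}+c\|\mathbf e_{\le(k,j)}\|\big),$$

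$$\phi(\mathbf a)=\max\Big\{|a_0|,\ \|\mathbf p\|,\ \|\mathbf e\|,\ \|\mathbf q\|,\ \max_{k,\,j\in\mathcal J}\frac{A_{k,j}}{1+j\epsilon},\ \max_{k,\,1\le j\le n}\frac{C_{k,j}}{1+wc}\Big\},$$

$$\omega(\mathbf a)=\delta\Big(\|\mathbf p\|_1+\sum_{k,j}j|e_{k,j}|+K\|\mathbf q\|_1\Big).$$

Both $\phi$ and $\omega$ are convex and positively homogeneous. Each $A_{k,j}$ and each term of $\phi$ is $2ws$-Lipschitz. Moreover, $\phi(\mathbf a)\ge\|\mathbf a\|/2$ and $\omega(\mathbf a)\le\epsilon\|\mathbf a\|$.

The loss in phase $k$ will ask for $a_0=1$, $p_k=c$ and $e_{k,j}=0$ for all $j$. A feasible point can come close to this only by using $q_{k,n}$, which the oracles will not reveal in time.

We now hide the coordinates. Write $\mathbf R^d=\mathbf R\mathbf o\oplus H_0\oplus\dots\oplus H_m$ as an orthogonal sum, with $\|\mathbf o\|=1$. Let $\mathbf U\in\mathbf R^{d\times D}$ have orthonormal columns, placed as follows:

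- the column of $a_0$ is $\mathbf o$;
- the columns of $p_k$ and of all $e_{k,j}$ lie in $H_k$, and that of $p_k$ is denoted by $\mathbf h_k$;
- all $q$-columns lie in $H_0$.

Define

$$\Gamma(\mathbf a,\mathbf z)=\max\{\phi(\mathbf a),\|\mathbf z\|,\|\mathbf U^\top\mathbf z\|_\infty/\alpha\}+\omega(\mathbf a),\qquad\rho(\mathbf x)=\min_{\mathbf{Ua}+\mathbf z=\mathbf x}\Gamma(\mathbf a,\mathbf z).\tag{1}$$

The triangle inequality and the choice $\mathbf a=\mathbf U^\top\mathbf x$ give

$$\|\mathbf x\|/3\le\rho(\mathbf x)\le3ws\|\mathbf x\|.\tag{2}$$

Take $g=(3/\kappa)(\rho-1)$, so that $\rho$ is the gauge of $\mathcal X$. Each oracle returns its valid answer of least norm. Throughout $I_k$, every agent has the loss

$$f_k(\mathbf x)=\|\mathcal P_{\mathbf R\mathbf o\oplus H_k}(\mathbf x)-\mathbf o-c\mathbf h_k\|.$$

By (2), Assumptions 2 and 3 hold whenever $9ws\le\kappa$.

For $\nu=(k,j)$ with $1\le j<n$, let $\pi_\nu$ erase all coordinates after the pair $\nu$, and let $E_\nu$ be its range. On $E_\nu$ we have

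$$\begin{aligned}A_{k,i}&=a_0+wr_{k,j},& C_{k,i}&=C_{k,j}&&(i>j),\\ A_{l,i}&=a_0,& C_{l,i}&=a_0+wc\|\mathbf e\|&&(l>k).\end{aligned}\tag{3}$$

Thus, on $E_\nu$, all terms of $\phi$ indexed after $\nu$ are redundant except those involving $A_{k,i}$ with $i>j$.

**Lemma 2.** *Let $\mathbf a\in\mathbf R^D$ and $\chi=\|\mathbf a-\pi_\nu\mathbf a\|_1$. There is $\mathbf a'\in E_\nu$, agreeing with $\mathbf a$ before the pair $\nu$, such that*

$$\phi(\mathbf a')\le\phi(\mathbf a),\qquad\omega(\mathbf a')\le\omega(\mathbf a)-\delta\chi,\qquad\|\mathbf a-\mathbf a'\|_1\le K\chi.$$

**Proof.** Let $\lambda=\phi(\mathbf a)$, and let $j'$ be the first element of $\mathcal J$ above $j$. Obtain $\mathbf a'$ from $\pi_\nu\mathbf a$ by increasing $e_{k,j}$ by

$$u=\big[a_0+wr_{k,j}(\mathbf a)-(1+j'\epsilon)\lambda\big]_+/(wc).$$

If $u>0$, then $C_{k,j}(\mathbf a)\le(1+wc)\lambda$ gives $u\le\lambda-\|\mathbf e_{\le\nu}\|$. Hence $\|\mathbf e'\|\le\lambda$ in all cases, and the other norms in $\phi$ do not increase.

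The terms indexed before $\nu$ are unchanged, as is $A_{k,j}$. The term $C_{k,j}$ does not increase, because $r_{k,j}$ falls by $cu$ while $c\|\mathbf e_{\le\nu}\|$ rises by at most $cu$. By (3) and the choice of $u$, we have $A_{k,i}(\mathbf a')\le(1+j'\epsilon)\lambda$ for $i\ge j'$. The remaining terms are redundant, so $\phi(\mathbf a')\le\lambda$.

Finally, $A_{k,j'}(\mathbf a)\le(1+j'\epsilon)\lambda$ gives

$$u\le\sum_{j<i<j'}|e_{k,i}|+(s/c)|q_{k,j'}|.$$

Increasing $e_{k,j}$ adds at most $\delta ju$ to $\omega$. The erased coordinates in this bound have weights $i\ge j+1$ and $K\ge js/c+1$, and all other erased coordinates have weight at least $1$. This proves the second claim. The third follows from $u\le(s/c)\chi$. □

Define $\Gamma_\nu$ and $\rho_\nu$ as in (1), but restrict $\mathbf a$ to $E_\nu$ and keep only the columns up to the pair $\nu$ in $\|\mathbf U^\top\mathbf z\|_\infty$. Then $\rho_\nu$ depends only on those columns, and it also satisfies (2). Put $\mathcal X_\nu=\{\rho_\nu\le1\}$.

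Call $\mathbf v$ *blind after $\nu$* if $|\langle\mathbf v,\mathbf h\rangle|\le\beta\|\mathbf v\|$ for every column $\mathbf h$ after the pair $\nu$. Call it *blind from $\nu$* if this also holds for the two columns of that pair.

**Lemma 3.**

*(a) Let $\boldsymbol\theta$ be blind from $\nu$, and let $\mathbf y$ be the least-norm maximizer of $\langle\boldsymbol\theta,\cdot\rangle$ over $\mathcal X_\nu$. If $\mathbf y$ is blind after $\nu$, it is also the least-norm maximizer over $\mathcal X$.*

*(b) In model LG, let $\mathbf x$ be blind from $\nu$, and let $\boldsymbol\theta$ be the least-norm element of $\partial\rho_\nu(\mathbf x)$. If $\boldsymbol\theta$ is blind after $\nu$, then $\rho(\mathbf x)=\rho_\nu(\mathbf x)$ and $\boldsymbol\theta$ is the least-norm element of $\partial\rho(\mathbf x)$.*

**Proof.** Zero queries have zero answers, so assume that the query is nonzero.

We begin with an observation. Suppose that $\mathbf v=\mathbf{Ua}+\mathbf z$ with $\mathbf a\in E_\nu$, and that $|\langle\mathbf v,\mathbf h\rangle|\le\alpha\|\mathbf v\|/3$ for all columns $\mathbf h$ after $\nu$. For these columns,

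$$|\langle\mathbf z,\mathbf h\rangle|/\alpha\le\|\mathbf v\|/3\le\max\{\phi(\mathbf a),\|\mathbf z\|\},$$

so $\Gamma(\mathbf a,\mathbf z)=\Gamma_\nu(\mathbf a,\mathbf z)$. Since $\beta<\alpha/3$, it follows that $\rho\le\rho_\nu$ in a neighborhood of every nonzero vector that is blind after $\nu$.

(a) The observation gives $\mathbf y\in\mathcal X$. By (2), $h=\langle\boldsymbol\theta,\mathbf y\rangle\ge\|\boldsymbol\theta\|/(3ws)$. If $\Gamma(\mathbf a,\mathbf z)\le1$, then Lemma 2 gives $\Gamma_\nu(\mathbf a',\mathbf z)\le1-\delta\chi$. Therefore

$$\langle\boldsymbol\theta,\mathbf{Ua}+\mathbf z\rangle\le h(1-\delta\chi)+\beta\|\boldsymbol\theta\|K\chi\le h,$$

and the last inequality is strict if $\chi>0$. So $\mathbf y$ is a maximizer over $\mathcal X$, and every such maximizer lies in $\mathcal X_\nu$. This proves (a).

(b) Let $(\mathbf a,\mathbf z)$ attain $\rho_\nu(\mathbf x)$, and put $\lambda=\Gamma_\nu(\mathbf a,\mathbf z)-\omega(\mathbf a)\ge\|\mathbf x\|/3$. Both coordinates of $\mathbf a$ in the pair $\nu$ have absolute value at most $\beta\|\mathbf x\|+\alpha\lambda\le2\alpha\lambda$. Hence, for $i>j$,

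$$A_{k,i}(\mathbf a)=A_{k,j}(\mathbf a)+w(sq_{k,j}-ce_{k,j})\le(1+j\epsilon+4ws\alpha)\lambda<(1+i\epsilon)\lambda.$$

These terms are therefore inactive in $\Gamma_\nu$ near $(\mathbf a,\mathbf z)$. The other terms indexed after $\nu$ are redundant by (3). Erasing the coordinates after $\nu$ increases none of the remaining terms.

Thus, for all $(\tilde{\mathbf a},\tilde{\mathbf z})\in\mathbf R^D\times\mathbf R^d$ near $(\mathbf a,\mathbf z)$,

$$\Gamma(\tilde{\mathbf a},\tilde{\mathbf z})\ge\Gamma_\nu(\pi_\nu\tilde{\mathbf a},\tilde{\mathbf z})+\delta\|\tilde{\mathbf a}-\pi_\nu\tilde{\mathbf a}\|_1\ge\langle\boldsymbol\theta,\mathbf U\tilde{\mathbf a}+\tilde{\mathbf z}\rangle.$$

The second step uses $\rho_\nu\ge\langle\boldsymbol\theta,\cdot\rangle$ and $\beta\|\boldsymbol\theta\|\le3ws\beta\le\delta$.

At $(\mathbf a,\mathbf z)$ the two ends are equal, by the observation. Their difference is convex, so this local minimum is global. Hence $\rho(\mathbf x)=\rho_\nu(\mathbf x)$ and $\boldsymbol\theta\in\partial\rho(\mathbf x)$. Finally, $\rho\le\rho_\nu$ near $\mathbf x$ implies $\partial\rho(\mathbf x)\subseteq\partial\rho_\nu(\mathbf x)$, which proves (b). □

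**Theorem 2.** *Let $m,w,s$ be as above, with $9ws\le\kappa$. On any network, every admissible algorithm has*

$$\mathbb E\,\mathrm{Reg}(i,T)\ge NGR\sqrt{mT}/100$$

*for some agent $i$ and some instance satisfying Assumptions 2 and 3, in dimension polynomial in $N$ and $T$.*

**Proof.** *Step 1: the chain stays hidden.* Give each $H_k$ dimension $D+D'$, where $D'=\lceil16NTD/\beta^2\rceil$. Draw the columns of $\mathbf U$ after $\mathbf o$ in order. Each is uniform among the unit vectors of its subspace that are orthogonal to the earlier columns.

Consider a surrogate run with the same random seed as the true run. In the $j$-th round of $I_k$, it answers LMO calls using $\mathcal X_{(k,2j-1)}$ and, in model LG, constraint queries using $\rho_{(k,2j)}$. Given the seed, in that round:

- the LMO queries depend only on columns before the pair $(k,2j-1)$;
- the LMO answers and the decisions depend only on columns up to that pair;
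- the constraint feedback depends only on columns up to the pair $(k,2j)$.

There are at most $4NT$ such vectors $\mathbf v$ in the run. For each of them and each column $\mathbf h$ beyond its stated range, the conditional expectation of $\langle\mathbf v,\mathbf h\rangle^2$ is at most $\|\mathbf v\|^2/D'$. By Markov's inequality and a union bound, with probability at least $3/4$ all these pairs satisfy $|\langle\mathbf v,\mathbf h\rangle|\le\beta\|\mathbf v\|$.

On this event, Lemma 3 and induction show that the two runs coincide. With probability at least $1/4$, this event holds and the LTC is met. We work on that intersection in Steps 2 and 3.

*Step 2: inequalities for the decisions.* Define the linear form $\psi_k(\mathbf x)=(r_{k,n-1}-sq_{k,n})(\mathbf U^\top\mathbf x)$. An optimal pair in (1) has $\|\mathbf U^\top\mathbf x-\mathbf a\|\le\alpha\sqrt D\rho(\mathbf x)$. Applying $A_{k,n}$ and (2), we get for all $\mathbf x\in\mathcal B$

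$$\langle\mathbf o,\mathbf x\rangle+w\psi_k(\mathbf x)\le(1+n\epsilon+2ws\alpha\sqrt D)\rho(\mathbf x)\le\rho(\mathbf x)+\zeta.\tag{4}$$

The coefficients of $\psi_k$ have $\ell_1$-norm at most $K$. By Step 1, a decision made before $I_k$ therefore has $\psi_k(\mathbf x)\ge-3K\beta\ge-\zeta$.

Next, $r_{k,n-1}(\mathbf U^\top\mathbf x)$ is the inner product of $\mathbf x$ with a vector of $H_k$ of norm at most $\sqrt2$. It equals $c$ at $\mathbf o+c\mathbf h_k$. The column of $q_{k,n}$ stays hidden throughout $I_k$, because $2b<n$. So every decision in $I_k$ satisfies

$$\psi_k(\mathbf x)\ge c-\sqrt2f_k(\mathbf x)-\zeta,\qquad\langle\mathbf o,\mathbf x\rangle\ge1-f_k(\mathbf x).\tag{5}$$

*Step 3: the LTC forces loss.* Let $F_k=\frac1N\sum_{t\in I_k}\sum_if_k(\mathbf x_i(t))$ and $F=\sum_kF_k$.

Under (A), we have $w=m$. Put $\mathbf S_k=\frac1N\sum_{t\le t_k}\sum_i\mathbf x_i(t)$. Applying (4) at $\mathbf S_k/t_k\in\mathcal X$, and then Step 2 to each decision, gives

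$$m\psi_k(\mathbf S_k)\le F+\zeta T,\qquad\psi_k(\mathbf S_k)\ge c|I_k|-\sqrt2F_k-\zeta T.$$

Summing over $k$ yields $(1+\sqrt2)F\ge cT-2m\zeta T$.

Under (S), we have $w=1$. By (4) and (5), each decision in $I_k$ satisfies

$$\rho(\mathbf x)-1\ge c-(1+\sqrt2)f_k(\mathbf x)-2\zeta.$$

The left sides have a nonpositive sum, so the same bound on $F$ follows.

In both cases $F\ge0.4cT$. Since $F\ge0$ always, $\mathbb EF\ge cT/10$.

*Step 4: the comparator.* Let $\mathbf a^\star$ have $a_0=1$, all $p_k=c$, $q_{k,j}=c/s$ for $j\in\mathcal J$, and zeros elsewhere. Then $\|\mathbf p\|^2=m/n\le1$, $\|\mathbf q\|^2=m|\mathcal J|/(ns^2)\le1$, and $\phi(\mathbf a^\star)=1$. Hence $\mathbf U\mathbf a^\star/(1+2\epsilon)$ lies in $\mathcal X$, and its loss is at most $3\epsilon\le c/100$ in every phase.

The expected regret, averaged over agents and over $\mathbf U$, is thus at least $0.09NcT\ge3N\sqrt{mT}/100$. Some fixed $\mathbf U$ and some agent attain this bound. □

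In the four cases, the condition $9ws\le\kappa$ reads $9m\le\kappa$, $9m^{3/2}\le\kappa$, $9\le\kappa$ and $9\sqrt m\le\kappa$. So we may always choose $m\ge\mu/162$.

**The network term.** Here we use the standard delay argument, as in [16]. Let $g(\mathbf x)=G(\|\mathbf x\|-R)$. Activate the undirected path $1,\dots,N$ at multiples of $B$, and no edges otherwise. With edge weights $1/3$, this network also meets the assumptions of [1].

Put $h=\lfloor N/2\rfloor$ and split time into blocks of length $S=\max\{1,hB\}\ge\tau/2$. In block $k$, give agents $h+1,\dots,N$ the loss $G\xi_k[\mathbf x]_1$, where the $\xi_k$ are independent uniform signs. All other losses vanish.

Agent 1's decisions in block $k$ are independent of $\xi_k$. Let $S_k$ be the block lengths, the last possibly shorter than $S$. Khintchine's inequality gives

$$\mathbb E\,\mathrm{Reg}(1,T)\ge\frac{NGR}2\,\mathbb E\Big|\sum_kS_k\xi_k\Big|\ge\frac{NGR}2\Big(\frac12\sum_kS_k^2\Big)^{1/2}\ge\frac{NGR}6\sqrt{T\min\{\tau,T\}}.$$

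This completes the lower bound in Theorem 1.

**Remark 1.** By (2), every subgradient of the hard constraint at a nonzero point has norm at least $G/\kappa$. It therefore satisfies the gradient condition of [1, Assumption 4] with $\sigma=G/\kappa$, for every shrinkage $0\le\gamma<GR/\kappa$.

### 3.2. $\mathcal O(\sqrt{T(\tau+\mu)})$ Regret with No Constraint Violation

Now scale so that $G=R=1$, and put $\Lambda=\sqrt{T(\tau+\mu)}$ and $\eta=1/\Lambda$. All agents relay their loss subgradients and run the same deterministic rule, so they submit a common decision $\mathbf x_t$. Let $\boldsymbol\ell_t$ be the average of their loss subgradients there.

Algorithm 1 keeps a *debt* $\mathbf Q$, the difference between a sum of LMO answers and the sum of the corresponding decisions. It controls the debt through Blackwell's condition [17], by projecting onto a halfspace supplied by the LMO, as in the infeasible projections of [18]. It also uses Polyak cuts [11] and Haugazeau's aggregation of halfspaces [19]. Each projection involves only a ball and at most three halfspaces.

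The schedule of round types is specified in the proof of Theorem 3.

---

**Algorithm 1** Gradient Descent with Debt Settlement

**Require:** anchors $\mathbf u_1=\mathbf u_2=\mathbf 0$ and debt $\mathbf Q=\mathbf 0$.

**For** each frame $k=1,2,\dots$ of $\tau$ rounds, set $\mathcal K=\mathcal B$ and proceed as follows.

- In an *idle round*, submit $\mathbf 0$.
- In a *settlement* of $h$ rounds, which may span frames, submit $\mathbf Q/h$ each time. Afterwards reset $\mathbf Q=\mathbf 0$.
- In a *learning round* $t$:
  1. Set $\mathbf y_t=\mathrm{LMO}(\mathbf Q)$ and $\mathcal H=\{\mathbf x:\langle\mathbf Q,\mathbf x-\mathbf y_t\rangle\ge0\}$.
  2. Submit $\mathbf x_t=\mathcal P_{\mathcal K\cap\mathcal H}(\mathbf u_k)$, and add $\mathbf y_t-\mathbf x_t$ to $\mathbf Q$.
  3. Set $\mathcal K=\{\mathbf x\in\mathcal B:\langle\mathbf x_t-\mathbf u_k,\mathbf x-\mathbf x_t\rangle\ge0\}$.
  4. In model LG, intersect $\mathcal K$ with $\{\mathbf x:g(\mathbf x_t)+\langle\mathbf s_t,\mathbf x-\mathbf x_t\rangle\le0\}$, where $\mathbf s_t$ is the observed subgradient of $g$.

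At the end of the frame, set $\bar{\mathbf u}_k=\mathcal P_{\mathcal K}(\mathbf u_k)$. Before frame $k+2$, set $\mathbf u_{k+2}=\bar{\mathbf u}_k-\eta\mathbf L_k$, where $\mathbf L_k$ sums $\boldsymbol\ell_t$ over the learning rounds of frame $k$.

---

Put $v_t=[g(\mathbf x_t)]_+$ in learning rounds of model LG, and $v_t=0$ otherwise.

**Lemma 4.** *After $n$ learning rounds since the last reset, $\|\mathbf Q\|\le2\sqrt n$. If all decisions lie in $\mathcal B$ and $Z$ rounds are not learning rounds, then*

$$\frac{\mathrm{Reg}(i,T)}N\le6\Lambda+2Z-\frac1{4\eta}\sum_tv_t^2.\tag{6}$$

**Proof.** Since $\mathbf x_t\in\mathcal H$, we have $\|\mathbf Q+\mathbf y_t-\mathbf x_t\|^2\le\|\mathbf Q\|^2+4$. This proves the first claim.

By induction, $\mathcal X\subseteq\mathcal K\cap\mathcal H$ throughout. After a learning round, every $\mathbf x\in\mathcal K$ satisfies

$$\|\mathbf x-\mathbf u_k\|^2\ge\|\mathbf x_t-\mathbf u_k\|^2+\|\mathbf x-\mathbf x_t\|^2\ge\|\mathbf x_t-\mathbf u_k\|^2+v_t^2.$$

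Put $\Delta_k=\|\bar{\mathbf u}_k-\mathbf u_k\|$. Over the learning rounds of frame $k$, it follows that $\|\mathbf x_t-\mathbf u_k\|\le\Delta_k$ and $\sum v_t^2\le\Delta_k^2$.

For $\mathbf x^\star\in\mathcal X$, the projection gives $\|\bar{\mathbf u}_k-\mathbf x^\star\|^2\le\|\mathbf u_k-\mathbf x^\star\|^2-\Delta_k^2$. Summing over the $n_k\le\tau$ learning rounds of the frame,

$$\begin{aligned}\sum_t\langle\boldsymbol\ell_t,\mathbf x_t-\mathbf x^\star\rangle&\le\langle\mathbf L_k,\bar{\mathbf u}_k-\mathbf x^\star\rangle+2n_k\Delta_k\\&\le\frac{\|\mathbf u_k-\mathbf x^\star\|^2-\|\mathbf u_{k+2}-\mathbf x^\star\|^2-\Delta_k^2}{2\eta}+\frac{\eta n_k^2}2+4\eta n_k^2+\frac{\Delta_k^2}{4\eta}.\end{aligned}$$

Sum over $k$ and use $1/\eta+5\eta\tau T\le6\Lambda$. Every other round costs at most $2$. □

**Theorem 3.** *Under Assumptions 1–3, in each of the four cases, some deterministic algorithm always meets the LTC and has $\mathrm{Reg}(i,T)\le38NGR\sqrt{T(\tau+\mu)}$ for all $i$.*

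**Proof.** We distinguish the term that attains the minimum defining $\mu$.

*Case 1: (A) with $\mu=M$.* In an interval of length $W$ between checkpoints, put $h=\min\{W,\lceil2\sqrt W\rceil\}$. Learn for $W-h$ rounds and settle in the last $h$. Lemma 4 gives $\mathbf Q/h\in\mathcal B$.

The decisions of the interval sum to $\sum\mathbf y_t\in W\mathcal X$, so (A) holds. Also $Z\le3\sum\sqrt W\le3\sqrt{MT}$, and (6) is at most $12\Lambda$.

*Case 2: (A) with $\mu=\kappa$ in model L, or $\mu=\kappa^{2/3}$ in model LG.* Put

$$b=\lceil T/\mu\rceil\le2T/\mu,\qquad h=\lceil2\sqrt b\rceil\le5\sqrt{T/\mu},\qquad V=9\sqrt T/\mu\ge9.$$

Start with $n_0$ idle rounds, where $n_0=\lceil\kappa h\rceil$ in model L and $n_0=\lceil\kappa(V+1)\rceil$ in model LG. In both models $n_0\le11\sqrt{\mu T}$.

Then alternate learning periods with settlements of $h$ rounds. A learning period ends after $b$ rounds, or earlier if its values $v_t$ sum to at least $V$. Lemma 4 again gives $\mathbf Q/h\in\mathcal B$.

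After $n$ rounds of a learning period, the decisions of that period satisfy $\rho(\sum\mathbf x_t)\le n+n_0$. In model L this follows from $\sum\mathbf x_t=\sum\mathbf y_t-\mathbf Q$ and Lemma 1. In model LG it follows from $\rho(\mathbf x_t)\le1+\kappa v_t$ and $\sum v_t\le V+1$.

During settlement, the sum moves along the segment from $\sum\mathbf x_t$ to $\sum\mathbf y_t$, so the same bound holds. A settled period contributes at most its number of learning rounds to the gauge. Counting the $n_0$ idle rounds, we get $\rho(\sum_{t'\le t}\mathbf x_{t'})\le t$ at *every* time $t$.

At most $\mu$ periods have full length, and their settlements take at most $5\sqrt{\mu T}$ rounds. For a period that ends early, Cauchy–Schwarz gives

$$\frac1{4\eta}\sum v_t^2\ge\frac{V^2}{4\eta b}\ge\frac{81}8\sqrt{T/\mu}\ge2h.$$

The negative term in (6) therefore pays for its settlement. Hence (6) is at most $6\Lambda+2(11+5)\Lambda=38\Lambda$.

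*Case 3: (S) with $\mu=\kappa^2$ in model LG.* Learn in round $t$ if $\sum_{t'<t}g(\mathbf x_{t'})\le-1$, and idle otherwise. Since $g\le1$ on $\mathcal B$, the running sum is never positive.

Just before the last idle round the sum exceeds $-1$. Thus $Z\le1+\kappa+\kappa\sum_tv_t$. Since $2\kappa v-v^2/(4\eta)\le4\eta\kappa^2$, the bound (6) is at most $14\Lambda$.

*Case 4: $\mu=\sqrt T$.* Here a blocked version of online Frank–Wolfe [3] keeps every decision feasible. Use blocks of length $b=\max\{\tau,\lceil\sqrt T\rceil\}\le\tau+\mu$, with subgradient sums $\mathbf L_k$. Put $\mathbf z_k=\mathcal P_{\mathcal X}(-\eta\sum_{j\le k}\mathbf L_j)$, with $\mathbf z_k=\mathbf 0$ for $k\le0$.

During block $k+2$, run $b$ Frank–Wolfe steps for this projection, and submit the result throughout block $k+3$. In the first three blocks submit $\mathbf 0$.

For a $1$-smooth convex function on a set of diameter at most $2$, the error after $b$ steps is at most $8/(b+2)$ [20, Theorem 1]. By strong convexity, the result is within $4/\sqrt b$ of $\mathbf z_k$.

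The be-the-leader inequality [21] gives $\sum_k\langle\mathbf L_k,\mathbf z_k-\mathbf x^\star\rangle\le1/(2\eta)$, and $\|\mathbf z_k-\mathbf z_{k-3}\|\le3\eta b$. Therefore

$$\mathrm{Reg}(i,T)/N\le\frac1{2\eta}+3\eta bT+\frac{4T}{\sqrt b}\le8\Lambda.\qquad\square$$

Always submitting $\mathbf 0$ is feasible and has regret at most $NGRT$. This completes the proof of Theorem 1.

**Remark 2.** Case 3 never uses the debt, so it works with $\mathcal H=\mathbf R^d$ and no LMO. Consider the feedback and the summed LTC of [1], under Assumptions 1–3 and with unrestricted messages. For $\kappa\le T^{1/4}$, the minimax regret is then $\Theta(NGR\min\{T,\sqrt{T(\tau+\kappa^2)}\})$, and adding an LMO does not improve it.

## 4. Illustrative Rates

We report no simulations. The table lists the exact exponent of $T$ given by Theorem 1 for a fixed network. For (A), every running average must be feasible, that is, $M=T$.

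| Order of $\kappa$ | $1$ | $T^{1/6}$ | $T^{1/3}$ | $T^{1/2}$ | $T^{3/4}$ |
|---|---|---|---|---|---|
| (A), model LG | 1/2 | 5/9 | 11/18 | 2/3 | 3/4 |
| (A), model L | 1/2 | 7/12 | 2/3 | 3/4 | 3/4 |
| (S), model LG | 1/2 | 2/3 | 3/4 | 3/4 | 3/4 |
| (S), model L | 3/4 | 3/4 | 3/4 | 3/4 | 3/4 |

If (A) is checked only at time $T$, the exponent is $1/2$ for every $\kappa$.

## 5. Conclusions

We determined the dimension-free minimax regret under strictly satisfied LTC for Lipschitz convex problems, when agents have an LMO and know a strictly feasible point. The two descriptions of LTC in [1] lead to different rates. Feasibility on average avoids the $T^{3/4}$ barrier of projection-free learning when checkpoints are few or conditioning is good. Constraint feedback further lowers the cost of conditioning from $\kappa^{1/2}$ to $\kappa^{1/3}$.

The lower bounds use nonsmooth functions in high dimension, and the algorithms use unrestricted messages. The optimal rates for smooth losses, fixed dimension or limited bandwidth are not settled here.
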